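# The Restricted Orthogonal Projection Property Forces Co-Sparsity in the Analysis Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantee of Peleg and Elad for analysis thresholding involves two measures of a $p\times d$ dictionary: the co-sparsity $\ell$ and the constant of the Restricted Orthogonal Projection Property (ROPP). We ask how many nonzero analysis coefficients a signal can have when only the ROPP constant $\alpha$ is known. The answer turns out to be independent of the size of the dictionary. If no two atoms are parallel, every signal of co-rank $d-1$ satisfies $p-\ell\le\exp(C\alpha^{-1}\ln(2/\alpha))$. For co-rank $d-r$ the bound is multiplied by $r$, provided that $d\ge4r/\alpha^2$. An explicit dictionary shows that these bounds are optimal up to the logarithm and the constant in the exponent. As a consequence, we characterize the families of dictionaries that can be given a dimension-free ROPP constant by an invertible mixing matrix. We also show that mixing improves the ROPP constant of the 2D finite-difference dictionary by a factor of at most $2+o(1)$.

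## I. Introduction

The co-sparse analysis model describes a signal $x\in\mathbb R^d$ through the zeros of $\Omega x$, where $\Omega\in\mathbb R^{p\times d}$ is an analysis dictionary [2]. The $\ell$ vanishing coefficients confine $x$ to a subspace of small dimension $r$. A small $r$ does not make $\Omega x$ sparse. For a dictionary in general position the number of nonzeros is $p-\ell=p-d+r$, and an image with only two constant regions may have on the order of $d$ nonzero differences. For such dictionaries, $r$ alone is known to be a poor predictor of stable recovery [3].

Peleg and Elad [1] studied the recovery of the co-support by thresholding. Their guarantee improves when $p-\ell$ is small and when the ROPP constant $\alpha_r$ is large. The first condition asks for many linear dependencies among the atoms, and the second asks that independent atoms be far from dependent. They treat the two as complementary. On three dictionaries of size $18\times9$ they also examine the joint distribution of the two measures, and note that a higher co-sparsity tends to come with a larger local ROPP constant.

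We consider a worst-case question in the opposite direction. *If only the ROPP constant of a dictionary is known, how large can $p-\ell$ be?* One would expect no bound that is free of the dimension, since the ROPP says nothing explicit about how many dependencies there are. We prove that such a bound exists and nearly determine it. Among dictionaries with no parallel atoms, with $\alpha_r\ge\alpha$ and with $d\ge 4r/\alpha^2$,

$$
\frac{r}{250}\exp\left(\frac{\pi}{\sqrt2\,\alpha}\right)\ \le\ \sup\,(p-\ell)\ \le\ r\exp\left(\frac{C}{\alpha}\ln\frac2\alpha\right). \tag{1}
$$

The supremum runs over all sizes $p,d$ and all signals of co-rank $d-r$, and $C$ is an absolute constant. Thus, in large dimension, the second condition of [1] implies the first, and the exponential price of this implication cannot be avoided.

Section II introduces the two measures and some basic facts. Section III constructs the dictionary behind the lower bound in (1). Section IV proves the upper bound and applies it to thresholding and to the mixing of dictionaries. Earlier work is discussed in Section V, and open questions are listed in Section VI.

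## II. The Analysis Dictionary and its Two Measures

### A. Co-Sparsity and the ROPP

The atoms $w_1,\dots,w_p\in\mathbb R^d$ are the rows of $\Omega$. We assume that they have unit norm and that no two of them are parallel. The latter assumption is needed because repeating an atom increases $p-\ell$ without changing the ROPP constant. Unless stated otherwise, $\Omega$ has rank $d$.

The *co-support* of $x$ is $\Lambda=\{j:\langle w_j,x\rangle=0\}$. Its size $\ell$ is the *co-sparsity*, and the rank of $\Omega_\Lambda$ is the *co-rank*. A co-support contains every atom in its span, and every subspace spanned by atoms is the span of a co-support. The ROPP constant of [1] is

$$
\alpha_r=\min\Big\{\operatorname{dist}\big(w_j,\operatorname{span}\{w_i:i\in\Lambda\}\big):\ \Lambda\text{ a co-support of rank }d-r,\ j\notin\Lambda\Big\}. \tag{2}
$$

A *mixing* of $\Omega$ is a dictionary $\Omega A$, with $A$ invertible and the rows normalized again. Mixing preserves linear dependence and independence of sets of atoms, but it changes $\alpha_r$.

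### B. Separated Sets and Elementary Signals

Let $W$ be a finite set of unit vectors and let $0<\alpha\le1$. We call $W$ *$\alpha$-separated* if, for every $w\in W$ and $W'\subseteq W$, the distance from $w$ to $\operatorname{span}W'$ is either zero or at least $\alpha$. A nonzero $u\in\operatorname{span}W$ is *elementary* if the members of $W$ orthogonal to it have rank $\operatorname{rank}W-1$.

If $w\notin\operatorname{span}W'$, we can enlarge $W'$ inside $W$ to any higher rank below $\operatorname{rank}W$ while keeping $w$ outside its span. This can only decrease the distance. Hence $W$ is $\alpha$-separated if and only if

$$
\langle w,u\rangle=0\quad\text{or}\quad|\langle w,u\rangle|\ge\alpha\|u\|\qquad\text{for all }w\in W\text{ and all elementary }u. \tag{3}
$$

The same argument gives three further facts.

- The atoms of $\Omega$ are $\alpha$-separated exactly when $\alpha_1\ge\alpha$.
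- We have $\alpha_r\ge\alpha_1$.
- If $\alpha_r\ge\alpha$, the atoms lying in any subspace of dimension $d-r$ form an $\alpha$-separated set.

Separation is preserved by taking subsets and by taking unions of mutually orthogonal sets. It is also preserved when we project onto the orthogonal complement of a subset $W_0$, discard the zero vectors and normalize the rest. Indeed, for this projection $P$ we have $\operatorname{dist}(Pw,\operatorname{span}PW')=\operatorname{dist}(w,\operatorname{span}(W'\cup W_0))$, and $\|Pw\|\le1$.

We use one external result. The *circuit imbalance* $\kappa$ of a set of vectors is the largest ratio between the magnitudes of two nonzero coefficients in a minimal linear dependency, with $\kappa=1$ if there is no dependency. Dadush, Eisenbrand, Pinchasi, Rothvoss and Singer [7, Theorem 1.1] proved that a set of pairwise non-parallel vectors in $\mathbb R^n$, $n\ge4$, has at most $\pi n^4\kappa$ members.

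**Lemma 1.** *An $\alpha$-separated set of pairwise non-parallel unit vectors of rank at most $k+1$ has at most $\pi(k+3)^4/\alpha$ members.*

*Proof.* The case $k=0$ is trivial. Otherwise, add orthonormal vectors until the rank is $k+3$. By [7] it suffices to recall why $\kappa\le1/\alpha$. Let $\sum c_lw_l=0$ be a minimal dependency involving $w_i$ and $w_j$, and let $E$ be the span of its other members. Then $w_j\notin E$, so

$$
\alpha|c_j|\le|c_j|\operatorname{dist}(w_j,E)=|c_i|\operatorname{dist}(w_i,E)\le|c_i|. \qquad\blacksquare
$$

## III. Dictionaries with Many Nonzero Coefficients

### A. The Energy Bound

Let $P$ project onto the $r$-dimensional null space of $\Omega_\Lambda$. Summing $\|Pw_j\|^2$ over the atoms gives

$$
p-\ell\le r\,\|\Omega\|_2^2/\alpha_r^2. \tag{4}
$$

For a tight frame of bounded redundancy, this is $O(r/\alpha_r^2)$. However, the ROPP does not control $\|\Omega\|_2$. The $d$ vectors $(e_0+e_j)/\sqrt2$, $1\le j\le d$, are $1/\sqrt2$-separated, yet they have $\|\Omega\|_2^2=(d+1)/2$. We now show that no bound polynomial in $1/\alpha_r$ holds in general, even at redundancy below two.

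### B. A Mixed Fused Dictionary

**Theorem 1.** *Let $0<\alpha\le1$ and $r\ge1$. For every sufficiently large $d$ there is a dictionary with $p<2d$ and $\alpha_r\ge\alpha$, and a signal of co-rank $d-r$, such that*

$$
p-\ell\ge\frac r{250}\exp\left(\frac{\pi}{\sqrt2\,\alpha}\right).
$$

The construction starts from the dictionary of the fused lasso [10], which consists of the $n$ coordinates of a signal in $\mathbb R^n$ and its $n-1$ consecutive differences. The constant signal shows that this dictionary has $\alpha_1\le n^{-1/2}$. We mix it by the square root of the summation matrix, a factorization known from the theory of Schur multipliers [11] and from private counting [12]. This raises $\alpha_1$ to at least a constant times $1/\ln n$.

*Proof.* Let $\Omega_0$ be the matrix with rows $e_j$ and $e_{j+1}-e_j$. The rows orthogonal to a signal have a null space whose dimension is the number of maximal runs on which the signal is constant and nonzero. The elementary signals of $\Omega_0$ are therefore the multiples of the indicators $1_{[a,b]}$ of intervals.

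Put $c_k=4^{-k}\binom{2k}k$, and let $R$ be the lower triangular $n\times n$ matrix with $R_{ij}=c_{i-j}$. Since $\sum_k c_k\zeta^k=(1-\zeta)^{-1/2}$, the matrix $R^2$ is the lower triangular matrix of ones. Hence the elementary signals of $\Omega_0R$ are the multiples of

$$
u=R^{-1}1_{[a,b]}=R(e_a-e_{b+1}),\qquad e_{n+1}:=0.
$$

The nonzero entries of $\Omega_0Ru$ are $\pm1$.

Set $G=3/2+(\ln n)/\pi$. Wallis' inequality gives $c_k^2\le1/(\pi k)$ for $k\ge1$, so every row and column of $R$ has squared norm at most $1+(1+\ln n)/\pi\le G$. The columns are nonnegative, and therefore $\|u\|^2\le2G$.

The nonzero entries of a difference of consecutive rows of $R$ are $1,c_1-c_0,c_2-c_1,\dots$. The decrements $c_{k-1}-c_k$ lie in $[0,1/2]$ and sum to at most $1$, so this difference has squared norm at most $3/2\le G$. By (3), the normalized rows of $\Omega_0R$ are $1/(\sqrt2G)$-separated.

Let $\nu=\exp\big(\pi/(\sqrt2\alpha)-3\pi/2\big)$. If $\nu\ge2$, take $n=\lfloor\nu\rfloor$, so that $1/(\sqrt2G)\ge\alpha$. Otherwise take $n=1$, which gives a single atom. In both cases the atoms are $\alpha$-separated, and $n\ge\nu/2\ge e^{\pi/(\sqrt2\alpha)}/250$. The signal $R^{-1}1_{[1,n]}$ has co-rank $n-1$ and $n$ nonzero coefficients.

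Finally, place $r$ copies of this dictionary in mutually orthogonal subspaces, and add an orthonormal basis of the remaining $d-rn$ dimensions. The resulting dictionary is $\alpha$-separated and has $d+r(n-1)<2d$ atoms. The sum of the $r$ signals has co-rank $d-r$ and $rn$ nonzero coefficients. $\blacksquare$

## IV. Theoretical Study of Co-Sparsity under the ROPP

Section IV-A converts a signal with many nonzero coefficients into a large table of inner products with three special properties. Section IV-B bounds the size of any such table and deduces the upper bound in (1). Section IV-C returns to the algorithm and the dictionaries studied in [1].

### A. From a Dense Representation to a Table of Inner Products

We first show that an elementary signal cannot admit many independent modifications.

**Lemma 2.** *Let $W$ be $\alpha$-separated. Suppose that $v,f_1,\dots,f_t\in\operatorname{span}W$ and $g_0,\dots,g_t\in W$ satisfy the following conditions for some $\lambda>0$.*

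1. *The vector $u_T=v-\sum_{b\in T}f_b$ is elementary for every $T\subseteq\{1,\dots,t\}$.*
2. *For $b\ge1$ we have $\langle g_0,f_b\rangle=0$ and $\langle g_b,f_b\rangle=\langle g_b,v\rangle$.*
3. *For $b\ge1$ we have $0<|\langle g_0,v\rangle|\le\lambda|\langle g_b,v\rangle|$.*

*Then $t\le4\lambda^2/\alpha^2$.*

*Proof.* Put $a=|\langle g_0,v\rangle|$. Since $|\langle g_0,u_T\rangle|=a>0$, property (3) gives $\|u_T\|\le a/\alpha$. Also $\|f_b\|\ge|\langle g_b,v\rangle|\ge a/\lambda$. For a uniformly random $T$,

$$
\frac{a^2}{\alpha^2}\ge\mathbb E\|u_T\|^2\ge\mathbb E\|u_T-\mathbb Eu_T\|^2=\frac14\sum_b\|f_b\|^2\ge\frac{ta^2}{4\lambda^2}. \qquad\blacksquare
$$

**Lemma 3.** *Let $W$ be $\alpha$-separated with no parallel members, and suppose that some elementary signal has a nonzero inner product with exactly $s$ members of $W$. Then there are an integer $m\ge0$ with*

$$
s\le2\pi(m+3)^4/\alpha^2 \tag{5}
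$$

*and vectors $y_1,\dots,y_m,z_1,\dots,z_m$ in the unit ball with the following properties. Write $\Delta_i(j,k)=\langle z_i,y_j-y_k\rangle$.*

- **(P1)** *Each $\Delta_i(j,k)$ is zero or has magnitude at least $\alpha/2$.*
- **(P2)** *For every $I\subseteq\{1,\dots,m\}$, the vector $(\langle z_i,y_j\rangle)_{i\in I}$ takes at most $\pi(|I|+3)^4/\alpha$ values as $j$ varies.*
- **(P3)** *Let $t=\lfloor16/\alpha^2\rfloor+1$. For any distinct indices $i_0,\dots,i_t$, there are $b\ne c$ in $\{1,\dots,t\}$ with $\Delta_{i_b}(i_c,i_0)\ne0$.*

*Proof.* We work in $\operatorname{span}W$, whose dimension we denote by $n$. Let $v$ be the given signal, normalized to unit length. Its $s$ nonzero coefficients have magnitudes in $[\alpha,1]$. This range meets at most $1+\log_2(1/\alpha)\le2/\alpha$ of the intervals $(2^{-l-1},2^{-l}]$. So for some $a>0$, at least $\alpha s/2$ members of $W$ satisfy $a<|\langle w,v\rangle|\le2a$.

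Replace each of these members by the point $aw/\langle w,v\rangle$, and call the resulting set $X$. The points are distinct because no two members of $W$ are parallel. Thus

$$
|X|\ge\alpha s/2,\qquad\langle x,v\rangle=a\ \text{ and }\ 1/2\le\|x\|\le1\ \text{ for all }x\in X.
$$

Choose $h_1,\dots,h_{n-1}\in W$ forming a basis of $v^\perp$. Let $z_i\in v^\perp$ be a unit vector orthogonal to every $h_l$ with $l\ne i$. The $z_i$ also form a basis of $v^\perp$.

*Gaps.* For $x\in X$, define $f(i,x)=z_i-a^{-1}\langle z_i,x\rangle v$. This vector has norm at least $1$. It is orthogonal to the $n-1$ independent vectors $x$ and $h_l$, $l\ne i$, so it is elementary. For $x'\in X$,

$$
\langle f(i,x),x'\rangle=\langle z_i,x'-x\rangle. \tag{6}
$$

By (3), this number is zero or has magnitude at least $\alpha\|x'\|\ge\alpha/2$. This proves (P1) for all points of $X$.

*Patterns.* Given $I\subseteq\{1,\dots,n-1\}$, project onto the orthogonal complement of $\{h_l:l\notin I\}$. This complement is spanned by $v$ and the $z_i$ with $i\in I$. Points of $X$ with different patterns $(\langle z_i,x\rangle)_{i\in I}$ have different projections. These projections are not parallel, since they share the nonzero component $a$ along $v$. Lemma 1 now proves (P2) for all points of $X$.

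*Choice of the indices.* Take an inclusion-minimal $I$ for which all points of $X$ have different patterns, and relabel so that $I=\{1,\dots,m\}$. The pattern bound gives $|X|\le\pi(m+3)^4/\alpha$, and (5) follows. By minimality, for each $i\le m$ there are $y_i,y_i'\in X$ such that

$$
\langle z_l,y_i-y_i'\rangle\ne0\iff l=i\qquad(1\le l\le m). \tag{7}
$$

*Property (P3).* Suppose that it fails for $i_0,\dots,i_t$, and put $x_0=y_{i_0}$. By (7), for each $b\ge1$ we can choose $x_b\in\{y_{i_b},y_{i_b}'\}$ with $\langle z_{i_b},x_b-x_0\rangle\ne0$. For $c\ne b$, relation (7) and the failure of (P3) give $\langle z_{i_b},x_c-x_0\rangle=0$. By (6), a suitable multiple $f_b$ of $f(i_b,x_0)$ therefore satisfies

$$
\langle f_b,x_b\rangle=a,\qquad\langle f_b,x_c\rangle=0\ \ (0\le c\le t,\ c\ne b),\qquad\langle f_b,h_l\rangle=0\ \ (l\ne i_b).
$$

The vector $u_T=v-\sum_{b\in T}f_b$ is nonzero, because $\langle u_T,x_0\rangle=a$. It is orthogonal to the $n-1$ vectors

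$$
x_b\ \ (b\in T),\qquad h_l\ \ (l\notin\{i_b:b\in T\}).
$$

These vectors are independent: pairing a vanishing linear combination with $f_b$ shows that the coefficient of $x_b$ is zero, and the $h_l$ are independent. Hence every $u_T$ is elementary. Apply Lemma 2 with $\lambda=2$, taking for $g_b$ the member of $W$ parallel to $x_b$. It gives $t\le16/\alpha^2$, a contradiction. $\blacksquare$

### B. A Dimension-Free Bound

In the next two lemmas, $y_1,\dots,y_m$ and $z_1,\dots,z_m$ are vectors in the unit ball that satisfy (P1)–(P3). We set

$$
K=20/\alpha,\qquad\eta=K^{-5},\qquad\varepsilon=K^{-7},\qquad\mu=K^{-67}.
$$

For a set $S\subseteq\{1,\dots,m\}$ and $j,k\in S$, let $\rho(j,k)$ be the fraction of $i\in S$ with $\Delta_i(j,k)\ne0$. This is a pseudo-metric on $S$. We write $B(j,\theta)=\{k\in S:\rho(j,k)\le\theta\}$.

The first lemma finds two large clusters that many of the $z_i$ distinguish and many others do not.

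**Lemma 4.** *If $|S|\ge K^5$, there are $j,k\in S$ such that $\eta<\rho(j,k)\le1-\eta$, and both $B(j,\varepsilon)$ and $B(k,\varepsilon)$ have at least $\mu|S|$ members.*

*Proof.* *Step 1: packings are small.* Suppose that $N\ge2$ indices are at pairwise distance greater than $\varepsilon$. Draw $q=\lceil2\varepsilon^{-1}\ln N\rceil$ independent uniform indices $i\in S$. The probability that some pair is distinguished by none of the chosen $z_i$ is at most $\binom N2e^{-\varepsilon q}<1$. By (P2) and the inequality $\ln N\le3N^{1/8}$,

$$
N\le K(2K^7\ln N+4)^4\le K\big(K^8N^{1/8}\big)^4.
$$

Hence $N\le K^{66}$.

*Step 2: at least half of the indices are heavy.* Call $j$ *heavy* if $|B(j,\varepsilon)|\ge\mu|S|$, and *light* otherwise. Take a maximal set of light indices at pairwise distance greater than $\varepsilon$. Its $\varepsilon$-balls cover all the light indices. By Step 1, the number of light indices is at most $K^{66}\mu|S|\le|S|/2$.

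*Step 3: balls of radius $\eta$ are small.* Let $T=B(j,\eta)$, and draw $i_0,\dots,i_t$ independently and uniformly from $T$. The probability that two draws coincide is at most $t^2/|T|$. Fix $b\ne c$ in $\{1,\dots,t\}$. Since $\rho(i_c,i_0)\le2\eta$, the probability that $\Delta_{i_b}(i_c,i_0)\ne0$ is at most $2\eta|S|/|T|$.

By (P3), at least one of these events always occurs. Using $\eta|S|\ge1$ and $t\le17/\alpha^2\le K^2/20$, we obtain

$$
|T|\le t^2(1+2\eta|S|)\le3t^2\eta|S|\le\frac{|S|}{100K}.
$$

*Step 4: choice of the pair.* Take a maximal set of heavy indices at pairwise distance greater than $\eta$. Its $\eta$-balls cover all the heavy indices, so by Steps 2 and 3 it has at least $50K$ members. Keep $\lfloor K\rfloor$ of them.

For a fixed $i$, the numbers $\langle z_i,y_j\rangle$ lie in $[-1,1]$. By (P1) they take at most $4/\alpha+1\le K/4$ values. Thus every $i\in S$ has $\Delta_i(j,k)=0$ for some pair of the kept indices. There are fewer than $K^2$ pairs, so one of them satisfies $\rho(j,k)\le1-K^{-2}\le1-\eta$. $\blacksquare$

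For a finite set $P$, let $\operatorname{rad}(P)$ be the radius of the smallest Euclidean ball containing it. For nonempty $S$, define

$$
\Phi(S)=\operatorname{rad}(\{y_j:j\in S\})^2+\operatorname{rad}(\{z_i:i\in S\})^2\in[0,2].
$$

Neither term increases when $S$ shrinks. If the two clusters of Lemma 4 are far apart in Euclidean distance, we can reduce the first term. If they are close, the $z_i$ that distinguish them must be far from those that do not, and we can reduce the second term. Balancing the two cases gains order $\alpha$ at each step, which produces the power $1/\alpha$ in (1).

**Lemma 5.** *If $|S|\ge K^5$, there is $S'\subseteq S$ with $|S'|\ge\mu|S|$ and $\Phi(S')\le\Phi(S)-\alpha/64$.*

*Proof.* We start with a fact about balls. Let $P_1,P_2$ be nonempty subsets of $P$. Suppose that a unit vector $\theta$ satisfies $\langle\theta,p_1-p_2\rangle\ge\beta>0$ for all $p_1\in P_1$ and $p_2\in P_2$. Then

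$$
\min\{\operatorname{rad}(P_1)^2,\operatorname{rad}(P_2)^2\}\le\operatorname{rad}(P)^2-\beta^2/4. \tag{8}
$$

To see this, let $c$ be the center of the smallest ball containing $P$. Either $\langle\theta,\cdot-c\rangle\ge\beta/2$ throughout $P_1$, or $\langle\theta,\cdot-c\rangle\le-\beta/2$ throughout $P_2$. Moving the center to $c+\beta\theta/2$ in the first case, and to $c-\beta\theta/2$ in the second, gives (8).

Take $j,k$ from Lemma 4. By (P1), after exchanging them if necessary, at least $\eta|S|/2$ indices $i\in S$ have $\Delta_i(j,k)\ge\alpha/2$. At least $\eta|S|$ indices have $\Delta_i(j,k)=0$. Let $\xi$ be the vector of least norm in the convex set

$$
\operatorname{conv}\{y_l:l\in B(j,\varepsilon)\}-\operatorname{conv}\{y_l:l\in B(k,\varepsilon)\}.
$$

*Case 1: $\|\xi\|\ge\sqrt\alpha$.* Minimality of $\xi$ gives $\langle\xi,y_l-y_{l'}\rangle\ge\|\xi\|^2$ for all $l\in B(j,\varepsilon)$ and $l'\in B(k,\varepsilon)$. Apply (8) with $\beta=\sqrt\alpha$. Taking $S'$ to be one of the two balls lowers the first term of $\Phi$ by at least $\alpha/4$.

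*Case 2: $\|\xi\|<\sqrt\alpha$.* For $l\in B(j,\varepsilon)$, the average of $|\Delta_i(l,j)|$ over $i\in S$ is at most $2\varepsilon$. The same holds with $k$ in place of $j$. By convexity,

$$
\frac1{|S|}\sum_{i\in S}\big|\langle z_i,\xi\rangle-\Delta_i(j,k)\big|\le4\varepsilon.
$$

The summand therefore exceeds $\alpha/8$ for at most a fraction $32\varepsilon/\alpha\le\eta/4$ of the indices. Discarding these indices leaves two sets $S_1,S_2\subseteq S$, each of size at least $\eta|S|/4\ge\mu|S|$, with

$$
\langle z_i,\xi\rangle\ge3\alpha/8\quad(i\in S_1),\qquad\langle z_i,\xi\rangle\le\alpha/8\quad(i\in S_2).
$$

In particular $\xi\ne0$. Apply (8) with $\theta=\xi/\|\xi\|$ and $\beta=\sqrt\alpha/4$. Taking $S'$ to be $S_1$ or $S_2$ lowers the second term of $\Phi$ by at least $\alpha/64$. $\blacksquare$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. If $W$ is $\alpha$-separated and has no parallel members, then every elementary signal has a nonzero inner product with at most*

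$$
M(\alpha):=(20/\alpha)^{C_0/\alpha}
$$

*members of $W$. In particular, every signal of co-rank $d-1$ satisfies $p-\ell\le M(\alpha_1)$.*

The bound involves neither $p$, nor $d$, nor the frame bounds of $\Omega$. Together with Theorem 1, it shows that the largest possible number of nonzeros is $\exp(\alpha^{-1+o(1)})$ as $\alpha\to0$. The proof allows $C_0=35000$. We have not optimized this value, and the bound describes a rate of growth rather than a usable numerical estimate.

*Proof.* Apply Lemma 3, and put $L=\lfloor128/\alpha\rfloor$. If $m\ge K^{5+67L}$, we can apply Lemma 5 a total of $L+1$ times, starting from $S=\{1,\dots,m\}$. This lowers $\Phi$ by at least $(L+1)\alpha/64>2$, which is impossible. Hence $m<K^{8581/\alpha}$, and (5) gives $s\le K^2(m+3)^4\le K^{35000/\alpha}$. $\blacksquare$

We now pass to general $r$. The hypothesis $\alpha_r\ge\alpha$ is weaker than $\alpha_1\ge\alpha$, so Theorem 2 cannot be applied to the whole dictionary.

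**Theorem 3.** *If $\alpha_r\ge\alpha>0$ and $d\ge4r/\alpha^2$, then every signal of co-rank $d-r$ satisfies*

$$
p-\ell\le\frac{4r}{\alpha^2}\,M(\alpha).
$$

This is the upper bound in (1). The condition on $d$ says that $\alpha$ is at least twice $\sqrt{r/d}$, the root mean square length of the projection of a random unit vector onto $r$ dimensions. Some such condition is necessary. For $r=d-1$ the ROPP only limits the angles between pairs of atoms, and $p-\ell=p-1$ can be exponential in $d$.

*Proof.* Let $\Lambda$ be the co-support, let $s=p-\ell$, and let $\widetilde\Lambda\subseteq\Lambda$ index a basis of its span. Assign the weight $\omega_j=1$ on $\widetilde\Lambda$, the weight $\omega_j=d/s$ outside $\Lambda$, and the weight zero elsewhere. The total weight is at most $2d$, and the atoms of positive weight span $\mathbb R^d$.

We select $d-r$ independent atoms greedily. At a given stage, let $q_j$ be the projection of $w_j$ onto the orthogonal complement of the atoms selected so far, and let $n$ be the dimension of this complement. The matrix $\Sigma=\sum_j\omega_jq_jq_j^T$ is nonzero, and

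$$
\sum_j\omega_j\,q_j^T\Sigma q_j=\operatorname{tr}\Sigma^2\ge\frac{(\operatorname{tr}\Sigma)^2}n=\frac{\operatorname{tr}\Sigma}n\sum_j\omega_j\|q_j\|^2.
$$

So some $q_j\ne0$ has $q_j^T\Sigma q_j/\|q_j\|^2\ge\operatorname{tr}\Sigma/n$. Selecting $w_j$ multiplies the trace by at most $1-1/n$. After $d-r$ steps, the selected atoms span a subspace $F$ with

$$
\sum_j\omega_j\operatorname{dist}(w_j,F)^2\le2d\prod_{n=r+1}^d\Big(1-\frac1n\Big)=2r.
$$

By (2), the atoms outside $F$ have total weight at most $2r/\alpha^2\le d/2$. Thus $F$ contains at least $s/2$ of the atoms outside $\Lambda$, and it misses only $k\le2r/\alpha^2$ atoms of $\widetilde\Lambda$.

Complete the atoms of $\widetilde\Lambda$ that lie in $F$ to a basis of $F$ by adding $k$ atoms. Let $u_1,\dots,u_k\in F$ be the vectors of the dual basis that correspond to the added atoms. Each $u_i$ is elementary for the set of atoms in $F$, and this set is $\alpha$-separated. An atom in $F$ that is orthogonal to all the $u_i$ lies in the span of $\widetilde\Lambda$, so it belongs to $\Lambda$. Theorem 2 therefore gives $s/2\le kM(\alpha)$. $\blacksquare$

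### C. Thresholding and Mixing Revisited

The thresholding algorithm of [1] takes the atoms in increasing order of $|\langle w_j,y\rangle|$ until their rank reaches $d-r$, and returns all atoms in their span. Theorem 3 removes both $p$ and $\ell$ from its guarantee.

**Corollary 1.** *Assume the hypotheses of Theorem 3, and put $s_0=4rM(\alpha)/\alpha^2$. Let $\Lambda$ be any co-support of rank $d-r$, and let $x$ be the projection of an $N(0,\sigma_u^2I)$ vector onto the null space of $\Omega_\Lambda$. Let $y=x+e$ with $e\sim N(0,\sigma^2I)$. For every $\tau>0$, thresholding fails to recover $\Lambda$ with probability at most*

$$
(d+s_0)\exp(-\tau^2/2)+\frac{2s_0\tau\sigma}{\alpha\sigma_u}.
$$

*Proof.* Let $\widetilde\Lambda\subseteq\Lambda$ index a basis. As in [1, Lemma 1], the algorithm succeeds if $|\langle w_j,e\rangle|<\tau\sigma$ on $\widetilde\Lambda\cup\Lambda^C$ and $|\langle w_j,x\rangle|>2\tau\sigma$ on $\Lambda^C$. Each condition of the first kind fails with probability at most $\exp(-\tau^2/2)$. For $j\notin\Lambda$, the variable $\langle w_j,x\rangle$ is a centered Gaussian with standard deviation at least $\alpha\sigma_u$. So each condition of the second kind fails with probability at most $2\tau\sigma/(\alpha\sigma_u)$. Take a union bound, using $|\Lambda^C|\le s_0$. $\blacksquare$

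In [1], a random mixing lowered the ROPP constant, whereas the mixing in Theorem 1 raises it greatly. We next ask what the best mixing can achieve, and define three quantities.

- $\alpha^*$ is the supremum of $\alpha_1$ over all mixings of $\Omega$.
- $s^*$ is the largest number of nonzeros of $\Omega u$ over elementary signals $u$.
- $\kappa^*$ is the infimum, over positive diagonal matrices $D$, of the largest ratio between two nonzero magnitudes in $D\Omega u$ over elementary signals $u$.

Mixing changes neither $s^*$ nor $\kappa^*$.

**Corollary 2.** *For an absolute constant $C_1$,*

$$
\frac1{\kappa^*\sqrt{s^*}}\ \le\ \alpha^*\ \le\ \min\left\{\frac1{\kappa^*},\ C_1\frac{\ln\ln(s^*+2)}{\ln(s^*+2)}\right\}.
$$

*Hence a family of dictionaries can be mixed to have $\alpha_1$ bounded away from zero if and only if $s^*$ and $\kappa^*$ are bounded on the family.*

For example, consider the difference operator of a connected simple graph, regarded as a dictionary for its row space. Here $\kappa^*=1$, and $s^*$ is the size of the largest cut whose two sides are connected. This cut alone decides whether a dimension-free ROPP constant is attainable.

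*Proof.* Let $D$ achieve a ratio $\kappa'$, and put $\Psi=D\Omega(\Omega^TD^2\Omega)^{-1/2}$. The columns of $\Psi$ are orthonormal, so its rows have norm at most $1$. If $u$ is elementary for $\Psi$ and $a$ is the least nonzero magnitude in $\Psi u$, then $\|u\|=\|\Psi u\|\le\sqrt{s^*}\,\kappa'a$. Normalizing the rows can only increase the coefficients, and the lower bound follows from (3).

Conversely, suppose that a mixing has $\alpha_1=\alpha$. Its nonzero coefficients on an elementary signal $u$ have magnitudes in $[\alpha\|u\|,\|u\|]$, so $\kappa^*\le1/\alpha$. Theorem 2 gives $\alpha\ln s^*\le C_0\ln(20/\alpha)$. For $s^*\ge3$, it follows that either $\alpha<1/\ln s^*$ or $\alpha\le C_0\ln(20\ln s^*)/\ln s^*$. The cases $s^*\le2$ are absorbed into $C_1$. $\blacksquare$

For the cyclic 2D difference dictionary $\Omega_{DIF}$ on $n\times n$ images, Lemma 2 gives a sharper answer. This dictionary has rank $d-1$, where $d=n^2$, so its separation constant is $\alpha_2$.

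**Corollary 3.** *We have $\alpha_2(\Omega_{DIF})\ge\sqrt{2/d}$. As $d\to\infty$, all mixings of $\Omega_{DIF}$ satisfy $\alpha_2\le(2+o(1))\sqrt{2/d}$, uniformly in the mixing matrix.*

*Proof.* Up to scale, the elementary signals are the centered indicators of connected sets of pixels with connected complement. Their squared norm is at most $d/4$, and their nonzero coefficients have magnitude $1/\sqrt2$. This proves the first claim.

Index the pixels by $(i,j)$ with $0\le i,j\le n-1$, and split them into three sets.

- $Q$ consists of the pixels with $i$ odd, $i\le n-2$ and $1\le j\le n-2$.
- $V$ consists of the last column and the pixels with $i\equiv2\pmod4$ and $j\ge1$.
- $U$ consists of the remaining pixels.

Both $U$ and $V$ are connected, and every pixel of $Q$ has one vertical neighbor in each of them. Moreover, $|Q|=(1/2-o(1))d$.

Given $A$, let $J$ be the map $A^{-1}$ followed by the projection onto the row space of $\Omega_{DIF}A$. Then $\Omega_{DIF}AJ=\Omega_{DIF}$. Put $v=J1_{U\cup Q}$. For $b\in Q$, put $f_b=Je_b$, and let $g_b$ be the mixed atom of the vertical edge joining $b$ to $V$.

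For every $T\subseteq Q$, the sets $U\cup(Q\setminus T)$ and $V\cup T$ are connected, so $v-\sum_{b\in T}f_b$ is elementary. Also $\langle g_b,f_b\rangle=\langle g_b,v\rangle\ne0$, and $\langle g_c,f_b\rangle=0$ for $c\ne b$. Let the pixel that minimizes $|\langle g_b,v\rangle|$ play the role of the index $0$ in Lemma 2, with $\lambda=1$. We obtain $|Q|-1\le4/\alpha_2^2$, which proves the second claim. $\blacksquare$

## V. Relation to Existing Results

The ROPP, the comparison of a dictionary with its mixings, and the first empirical look at how the two measures are related all come from [1]. That work gives no inequality between $\alpha_r$ and $\ell$.

The constant $\alpha_1$ coincides with the $\delta$-distance of Brunsch and Röglin [4], which is used in linear programming. Its relation to the circuit imbalance is studied in [5], [6], where the estimates amount in our notation to $1/(d\kappa^*)\le\alpha^*\le1/\kappa^*$. The new part of Corollary 2 is that a large $s^*$ is an obstruction by itself, which leads to a characterization with no dependence on $d$. In the language of linear programming, Theorem 2 says that if the columns of a matrix are pairwise non-parallel and have $\delta$-distance $\alpha$, then each row of each simplex tableau has at most $M(\alpha)$ nonzeros.

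The closest quantitative results bound the total number of atoms. Dadush et al. [7] obtained $O(d^4\kappa)$, and Kroeker and Lund [8] improved this to $O(d^2\kappa)$. The latter gives $p-\ell\le p=O(d^2/\alpha_1)$. Any bound obtained by counting all atoms must grow with $d$, whereas ours does not. We use [7] only on projections of the dictionary, and any polynomial bound would serve. Briański et al. [9] derive structural consequences from the assumption that the minimal integer dependencies of a matrix have bounded $\ell_1$ norm. In their work bounded support is a hypothesis. Here it is a conclusion, drawn from a purely metric condition.

Several ideas in the proof are borrowed. The minimal distinguishing family in Lemma 3 follows Bondy [13], and the sampling argument in Step 1 of Lemma 4 is Dudley's [14]. Inequality (8) is a form of the margin argument for the perceptron [15]. Passing to large submatrices in order to decrease a factorization norm is the strategy of Balla, Hambardzumyan and Tomon [17] for Boolean matrices.

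The two patterns that underlie the result are also classical. Diagonal and triangular patterns are among the unavoidable submatrices in Ramsey theorems for matrices with many distinct rows [18], and the optimal margin of an $n\times n$ triangular sign pattern has order $1/\ln n$ [16]. Lemma 2 shows that the ROPP excludes large diagonal patterns. Lemmas 4 and 5 then nearly recover the rate of the triangular pattern without extracting one, and so avoid the losses of a Ramsey argument.

## VI. Conclusions

We asked how many nonzero analysis coefficients are compatible with a given ROPP constant $\alpha$. When $d\ge4r/\alpha^2$, the extremal number is $r\exp(\alpha^{-1+o(1)})$, regardless of the size of the dictionary. A good ROPP constant therefore forces every signal of the model to have a sparse analysis representation. Conversely, no mixing can give a dimension-free ROPP constant to a model whose elementary signals have unboundedly many nonzeros. The following questions remain open.

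1. The two sides of (1) differ by a factor of order $\ln(2/\alpha)$ in the exponent, and we have not been able to remove it. It arises because each application of Lemma 5 keeps only a polynomially small fraction of the indices. We expect the true growth to be $r\exp(\Theta(1/\alpha))$.
2. Theorem 3 assumes $d\ge4r/\alpha^2$. Does a bound of the same form hold whenever $r\le d/2$?
3. Corollary 2 determines when $\alpha^*$ stays bounded away from zero, but its two sides can be far apart. Is there a combinatorial parameter of the dependencies that, together with $\kappa^*$, determines $\alpha^*$ up to a polynomial?
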